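# Oracle Inequalities for a Heteroskedastic Gaussian First Stage: The Exact Worst Case Cost of Collinear Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the best leading factor in the oracle inequality for a first stage regression with $q$ nonrandom instruments and Gaussian errors with known, unequal variances. Let $\kappa$ bound the ratio of the error variances, and let $\chi$ bound the condition number of the instruments' Gram matrix. Prediction risk is compared with that of least squares on the ideal subset of instruments, plus one error variance. As $q\to\infty$, the smallest factor attainable on every such design is asymptotic to
$$2\max\{\log q,\ \kappa\log\min(\chi,q)\}.$$
This holds for fixed $\kappa$, and more generally when $\kappa\log\kappa$ is of smaller order than the displayed quantity. So for fixed $\kappa>1$, the factor $2\log q$ that Caner and Fan (2012) obtain in the sequence model survives in regression exactly up to $\chi=q^{1/\kappa+o(1)}$. The lower bound covers all estimators. The estimator that attains it is a theoretical one and is not computationally practical.

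JEL Codes: C52, C26, C13.

Keywords: Instrument Selection, Risk Inflation, Minimax Lower Bound.

## 1 Introduction

Candidate instruments are often several versions of the same underlying variable, and first stage errors are rarely homoskedastic. A researcher who selects instruments faces both features at once. We ask how much first stage accuracy must then be lost, relative to someone who knows which instruments to use.

For homoskedastic errors and orthogonal regressors, Donoho and Johnstone (1994) and Foster and George (1994) show that selecting among $q$ variables multiplies the ideal risk by about $2\log q$ in the worst case. Foster and George also give bounds for nonorthogonal regressors. Zou (2006) obtains the same factor for adaptive lasso.

Caner and Fan (2012) use adaptive lasso to choose instruments for generalized empirical likelihood. Their Theorem 2 shows that, in a Gaussian sequence model, unequal variances leave the leading factor unchanged and enter only through lower order constants. In their Section 5 they suggest that the inequality can be extended to heteroskedastic regression, and they leave this open.

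Other work treats unequal variances in related settings. Johnstone and Silverman (1997) allow correlated noise, and Cavalier and Reiß (2013) give minimax bounds under heterogeneous noise. Both work with an orthogonal basis. Arlot (2008) studies penalties for regressograms. Belloni, Chen, Chernozhukov and Hansen (2012) obtain lasso rates for heteroskedastic, non-Gaussian first stages under restricted eigenvalue conditions. For an arbitrary design, one can raise all variances to the largest one and apply Birgé and Massart (2001), which gives a factor of order $\kappa\log q$. To our knowledge, this literature does not determine when the multiplier $\kappa$ is needed.

We settle this for Gaussian errors with known variances. For fixed $\kappa>1$, heteroskedasticity has no leading order cost until the condition number reaches $q^{1/\kappa}$. After that the worst case factor grows linearly in $\log\chi$, and from $\chi=q$ on it is $2\kappa\log q$.

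The lower bound comes from a simple example with groups of nearly identical instruments. Most of the work is in showing that nothing is worse than this example or the orthogonal design. There are two ideas. First, every subset of instruments splits into a core that is cheap to describe and small clusters that are jointly almost orthogonal. Second, the extra precision of the low variance observations can be spent on ranking the clusters, and what remains is a homoskedastic sample.

Section 2 states the model and the main result. Section 3 gives the lower bound. Section 4 describes the estimator, and Section 5 gives its oracle inequality. Section 6 concludes, and the proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order. The letter $C$ denotes absolute constants that may change from line to line.

## 2 The Reduced Form and the Ideal Risk

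There is one endogenous variable, with reduced form
$$X=\mu+\nu,\qquad \mu=Z\gamma,$$
where $Z=[Z_1,\dots,Z_q]$ is $n\times q$ and $q\ge3$.

**Assumptions.**

1. $\nu\sim N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$ is known and $0<\max_i\sigma_i^2\le\kappa\min_i\sigma_i^2$.

2. $Z$ is nonrandom, has full column rank, and $\lambda_{\max}(Z'Z)\le\chi\,\lambda_{\min}(Z'Z)$.

For $S\subset\{1,\dots,q\}$, let $V_S$ be the span of $\{Z_j:j\in S\}$ and $P_S$ the projection on it. Put $t(S)=\mathrm{tr}(P_S\Sigma)$. The risk of an estimator is $R(\hat\mu)=E\|\hat\mu-\mu\|^2$, and the ideal risk is
$$R(ideal)=\min_S R(P_SX)=\min_S\{\|\mu-P_S\mu\|^2+t(S)\}.$$
For $Z=I$ this is $\sum_i\min(\mu_i^2,\sigma_i^2)$, the benchmark of Caner and Fan (2012). In general $t(S)$ is the prediction variance implied by the sandwich covariance in their Theorem 1.

The best oracle factor is
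$$L(q,\kappa,\chi)=\sup_{n,Z,\Sigma}\ \inf_{\hat\mu}\ \sup_\gamma\ \frac{R(\hat\mu)}{R(ideal)+\max_i\sigma_i^2},$$
where the first supremum is over all designs satisfying Assumptions 1-2. Define
$$L_0=2\max\{\log q,\ \kappa\log\min(\chi,q)\}.$$

**Theorem 1.** *Let $q\to\infty$, and let $\kappa\ge1$ and $\chi\ge1$ depend on $q$ in any way such that $\kappa\log\kappa=o(L_0)$. Then*
$$L(q,\kappa,\chi)/L_0\to1.$$

The condition holds for every sequence $\chi$ if $\kappa$ is fixed, or if $\kappa=o(\log q/\log\log q)$. When $\chi$ is a positive power of $q$, it allows $\kappa=q^{o(1)}$.

As an example take $\kappa=4$, so that standard deviations differ by at most a factor of two. The leading factor is $2\log q$ up to $\chi=q^{1/4}$. It is $4\log q$ at $\chi=q^{1/2}$, and $8\log q$ for $\chi\ge q$.

## 3 A Lower Bound for All Estimators

Take $m$ groups with $\ell$ instruments each. Let $u_i$ and $e_{ij}$, for $i\le m$ and $j\le\ell$, be distinct standard basis vectors of $\mathbb R^n$, and set
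$$Z_{ij}=\sqrt m\,u_i+e_{ij}.\tag{1}$$
The error variance is $1$ at the observations $u_i$ and $\kappa$ at the observations $e_{ij}$. So the instruments in a group agree where the data are precise, and differ where the data are noisy.

**Theorem 2.** *There is a function $\phi$, with $\phi(\ell)\ge(2-o(1))\log\ell$ as $\ell\to\infty$, such that the following hold for all integers $m\ge1$, $\ell\ge2$ with $m\ell\le q$.*

*(i). $L(q,\kappa,\chi)\ge\dfrac{m}{m+1}\,\phi(\ell)$.*

*(ii). If also $1+m\ell\le\chi$, then $L(q,\kappa,\chi)\ge\dfrac{m}{m+2\kappa}\,\kappa\,\phi(\ell)$.*

Part (i) is the classical orthogonal bound, and both parts use the standard prior with one spike per block. In part (ii), the oracle takes the correct member of each group and pays a variance close to $1$ when $m$ is much larger than $\kappa$. The researcher must find that member from the noisy observations, and pays about $2\kappa\log\ell$.

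The bound applies to adaptive lasso with any weights and any tuning parameter. It does not rely on a small sample or on high leverage. If each observation is repeated $N$ times, the cell means are sufficient and the same bound holds, while all leverages are at most $1/N$. The least favorable coefficients are then of order $N^{-1/2}$.

## 4 Algorithm and the Choice of the Weights

By rescaling, we assume from now on that
$$I\preceq\Sigma\preceq\kappa I,\qquad \chi^{-1}I\preceq Z'Z\preceq I.$$
Set
$$K=\lceil200\,\kappa\log q\rceil,\qquad \eta=K^{-5},\qquad \delta=K^{-10},\qquad D=K^{23}\chi,$$
$$\Gamma=\Sigma^{-1}-\frac{1-1/K}{\kappa}\,I .$$
The matrix $\Gamma$ measures the precision in excess of the worst level, and $K^{-2}I\preceq\Gamma\preceq I$. Let $\bar P_U$ be the projection on $V_U+\Gamma V_U$.

Two disjoint index sets $U,T$ are *linked* if $\|P_UP_T\|>\delta$ or $\|P_U\Gamma P_T\|>\delta$. A nonempty set is *connected* if, whenever it is split into two nonempty parts, the parts are linked. A *cluster* is a connected set with at most $K$ elements.

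Given disjoint clusters $T_1,T_2,\dots$, let $B$ be the matrix whose $a$th block of columns is the Gram-Schmidt basis of $V_{T_a}$, computed in increasing order of the indices. For a symmetric matrix $Q$, let $H_Q$ be $B'QB$ with its diagonal blocks set to zero.

**Lemma 1.** *(i). For $k\le2K$, each index belongs to at most $D^{k-1}$ connected sets of size $k$.*

*(ii). There is an absolute constant $C_0\ge1$ with the following property. For every index set $\tilde S$ there is a family $\mathcal C(\tilde S)$ of index sets, with at most $e^{|\tilde S|}(C_0D)^k$ members of each size $k$. For every $S$, the set $S\setminus\tilde S$ can be partitioned into a core $S_0\in\mathcal C(\tilde S)$ and clusters $T_1,T_2,\dots$ such that*
$$\|H_I\|\le\eta,\qquad\|H_\Gamma\|\le\eta,\qquad\|\bar P_{\tilde S\cup S_0}B\|^2\le2\eta.\tag{2}$$

The core may be empty, and there may be no clusters. The lemma says that only the first element of each cluster costs $\log q$ to describe. Every other element costs about $\log\chi$. The proof lets a small sample from a set locate a large part of it, an idea from the container method of Kleitman and Winston (1982).

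We also need an aggregation bound. It is the Gaussian form of the progressive mixture rule (Catoni, 2004), and rests on an identity found in George, Liang and Xu (2006) and Verdú (2010). We claim no novelty for it.

**Lemma 2.** *Let $Y\sim N(h,\sigma^2I)$ with $\sigma$ known, and let $\tau>0$. Let $\pi(U)\ge0$ be weights on index sets with $0<\sum_U\pi(U)\le1$. There is an estimator $\hat h$ such that, for all $h$ and $U$,*
$$E\|\hat h-h\|^2\le\|h-P_Uh\|^2+2\sigma^2\log\frac1{\pi(U)}+\frac{\|h\|^2}{\tau}+\sigma^2|U|\log(1+\tau).$$

**Algorithm**

1. Generate from $X$ three independent vectors
$$X_1\sim N(\mu,\kappa KI),\qquad X_2\sim N(\mu,\Gamma^{-1}),\qquad X_3\sim N(\mu,\sigma^2I),$$
where $\sigma^2=\kappa/(1-2/K)$.

2. Let $\tilde S$ minimize $\|X_1-P_UX_1\|^2+64K^3|U|$ over $U$. Set $\tilde\mu=P_{\tilde S}X_1$.

3. For each cluster $T$, let $\Pi_T$ be the projection on $\Gamma^{1/2}V_T$, and compute
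$$w(T)=\|\Pi_T\Gamma^{1/2}(X_2-\tilde\mu)\|.$$
Let $r(T)=1,2,\dots$ be the rank of $T$ among clusters of the same size, in decreasing order of $w$. Ties are broken by a fixed rule.

4. For each $S_0\in\mathcal C(\tilde S)$ and each collection $\mathcal T$ of clusters, give the model $\tilde S\cup S_0\cup\bigcup_{T\in\mathcal T}T$ the weight
$$\frac14\,e^{-|\tilde S|}(2C_0D)^{-|S_0|}\;|\mathcal T|!\prod_{T\in\mathcal T}\frac1{2K^3r(T)}.\tag{3}$$
If $\chi>q$, give instead the weight $e^{-1}q^{-|U|}$ to $\tilde S\cup U$ for each $U$. Weights given to the same model are added.

5. Apply Lemma 2 to $Y=X_3-\tilde\mu$ with these weights and $\tau=K^3$. The output is $\hat\mu=\tilde\mu+\hat h$.

Step 1 is sample cloning, as in Nemirovski (2000). The three precision matrices sum to $\Sigma^{-1}$. So the precision weighted average of such a triple is sufficient for $\mu$ and has the law of $X$. We draw the triple from its conditional law given that this average equals $X$.

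The weights (3) sum to at most one. Indeed $\sum_T1/r(T)\le K(1+K\log q)\le K^3$, so the factor depending on $\mathcal T$ sums to at most $2^{-m}$ over collections of size $m$. The sum over all $\mathcal T$ is thus at most $2$. By Lemma 1, the sum of $e^{-|\tilde S|}(2C_0D)^{-|S_0|}$ is also at most $2$. For $\chi>q$ the total is $e^{-1}(1+1/q)^q\le1$.

## 5 Oracle Inequality

**Theorem 3.** *Under Assumptions 1-2, the estimator of Section 4 satisfies, for every $\gamma$,*
$$R(\hat\mu)\le\Big[L_0+C\sqrt{\kappa L_0}+C\kappa\log(2\kappa\log q)\Big]\Big[R(ideal)+\min_i\sigma_i^2\Big],$$
*where $C$ is an absolute constant.*

This is a finite sample bound with no sparsity condition. For fixed $\kappa$ and $\chi\le q^{1/\kappa}$, the factor is $2\log q+O(\sqrt{\log q})$. The proof uses only $I\preceq\Sigma\preceq\kappa I$, so it covers correlated errors. It also covers means $\mu$ outside the column space of $Z$.

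The reason that $\kappa$ does not multiply $\log q$ is seen in a rough calculation. Take one instrument, with error variance $u$ in its direction and squared signal $a^2$. Omitting it costs $a^2$. Step 3 moves it to a rank of roughly $q\exp\{-a^2(1/u-1/\kappa)/2\}$ or better, apart from about $\chi$ instruments that resemble it. Including it costs $2\kappa$ times the logarithm of its rank. At $a^2=2u\log q$, the cost of omitting it and the cost due to the first part of its rank both equal $2u\log q$. So $\kappa$ remains only in the term $2\kappa\log\chi$ due to the similar instruments.

## 6 Conclusion

For a Gaussian first stage with known variances and a fixed variance ratio bound $\kappa$, the worst case oracle factor is asymptotic to $2\max\{\log q,\kappa\log\min(\chi,q)\}$. The factor in the inequality of Caner and Fan (2012) is therefore attainable in regression for condition numbers up to $q^{1/\kappa}$. If $\kappa>1$, no estimator can guarantee it for any larger power of $q$.

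Our results concern the first stage risk only. We do not show that adaptive lasso, or any other fast method, attains the upper bound. The lower bound carries over to unknown variances and to any class of errors that contains the Gaussian ones. Whether it is attained in those settings is left open.

## APPENDIX

**Proof of Theorem 1.** We use Theorems 2 and 3, which are proved below. First,
$$\kappa\log(2\kappa\log q)=o(L_0).\tag{4}$$
If $\kappa\le\sqrt{\log q}$, the left side is $o(\log q)$. Otherwise it is at most $4\kappa\log\kappa$ for large $q$. Theorem 3 and (4) give $L\le(1+o(1))L_0$.

Theorem 2(i), with $m=\lceil\log q\rceil$ and $\ell=\lfloor q/m\rfloor$, gives $L\ge(2-o(1))\log q$. It remains to consider those $q$ for which $L_0=2\kappa\log\min(\chi,q)$. Take $m=\lceil\kappa\log q\rceil$ and $\ell=\lfloor(\min(\chi,q)-1)/m\rfloor$. By (4), $\log m=o(\log\min(\chi,q))$. So $\ell\to\infty$ and $\log\ell\sim\log\min(\chi,q)$. Theorem 2(ii) gives $L\ge(1-o(1))L_0$. **Q.E.D.**

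**Proof of Theorem 2.** Suppose we observe $N(ae_J,I_\ell)$, where $J$ is uniform on $\{1,\dots,\ell\}$. Let $\phi(\ell)$ be the supremum over $a>0$ of the Bayes risk for estimating $ae_J$. If $p_j$ are the posterior probabilities, that risk is
$$a^2\Big(1-E\sum_jp_j^2\Big)\ge a^2\big(1-E\max_jp_j\big).$$
Here $E\max_jp_j$ is the probability that coordinate $J$ is the largest. For $a^2=2(1-\epsilon)\log\ell$ this tends to zero, since the maximum of the other coordinates is $(1+o_p(1))\sqrt{2\log\ell}$. Hence $\phi(\ell)\ge(2-o(1))\log\ell$.

(i). Take $Z=\Sigma=I_q$. In each of $m$ disjoint blocks of $\ell$ coordinates, independently place one coefficient $a$ at a uniform position. The ideal risk is at most $m$. The supremum over $a$ of the Bayes risk is $m\phi(\ell)$.

(ii). Take the design (1). Add $q-m\ell$ further columns, each a new standard basis vector with error variance $1$. Each group has Gram matrix $I+m\mathbf 1\mathbf 1'$. So the eigenvalues of $Z'Z$ are $1$ and $1+m\ell\le\chi$.

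Let $\mu=a\sqrt\kappa\sum_iZ_{iJ_i}$, with $J_1,\dots,J_m$ independent and uniform. The $m$ active columns are orthogonal, so
$$R(ideal)\le m\,\frac{m+\kappa}{m+1}\le m+\kappa.$$
Only the observations $e_{ij}$ carry information on the $J_i$. After division by $\sqrt\kappa$, they form $m$ independent copies of the problem above. So the supremum over $a$ of the Bayes risk is $m\kappa\phi(\ell)$. Dividing by $m+2\kappa$ gives the result. **Q.E.D.**

**Proof of Lemma 1.** For every vector $v$ and set $T$, the normalization of $Z$ gives
$$\sum_{j=1}^q(Z_j'v)^2\le\|v\|^2,\qquad\|P_Tv\|^2\le\chi\sum_{j\in T}(Z_j'v)^2.\tag{5}$$
Define
$$\mathcal N(U)=\{j:\|\bar P_UZ_j\|^2>\delta^2/(2K\chi)\}.$$
This set increases with $U$. The rank of $\bar P_U$ is at most $2|U|$, so (5) gives $|\mathcal N(U)|\le4K^{21}\chi|U|$. This is at most $D|U|$, and it is at most $D$ when $|U|\le2K$.

Applying the second part of (5) to unit vectors in the range of $\bar P_U$ shows that
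$$|T|\le2K\ \text{ and }\ T\cap\mathcal N(U)=\emptyset\quad\Longrightarrow\quad\|\bar P_UP_T\|\le\delta.\tag{6}$$
In that case $U$ and $T$ are not linked, because $\|\Gamma\|\le1$.

(i). Let $T$ be connected with $|T|\le2K$, and let $U$ be a nonempty proper subset of $T$. By (6), $T\setminus U$ meets $\mathcal N(U)$. So $T$ can be built from any one of its elements by adding indices one at a time, with at most $D$ choices each time.

(ii). The proof has three parts.

*The construction.* Partition $S\setminus\tilde S$ into singletons, which we call blocks. As long as two blocks of size at most $K$ are linked, merge them. The union of two linked connected sets is connected: any split of the union either splits one of them or separates the two, and enlarging linked sets keeps them linked. So at the end all blocks are connected and have size at most $2K$. Those of size at most $K$ are pairwise unlinked.

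Now start with $U=\tilde S$ and move blocks into $U$. Keep a list of the elements of $\mathcal N(U)$, initially in increasing order. Whenever $U$ grows, append the new elements of $\mathcal N(U)$ in increasing order. At each stage make the first of the following moves that is possible.

- Move 1. If a remaining block has more than $K$ elements, add it to $U$.
- Move 2. If an entry of the list lies in a remaining block, take the first such entry and add its block to $U$.
- Move 3. Form $B$ from the remaining blocks. If $\|H_Q\|>\eta$ for some $Q\in\{I,\Gamma,\bar P_U\}$, add to $U$ the nonempty batch of blocks defined below.

Stop when no move is possible. Put $S_0=U\setminus\tilde S$, and let the $T_a$ be the remaining blocks. By (6), the diagonal blocks of $B'\bar P_UB$ have norm at most $\delta^2\le\eta$. Hence (2) holds. Let $\mathcal C(\tilde S)$ consist of all sets $S_0$ that can arise in this way as $S$ varies.

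*The batch in Move 3.* Write $H=H_Q$. Moves 1 and 2 are not possible, so all entries of $H$ are at most $\delta$ in absolute value.

Choose nonzero vectors $x,y$ with entries in $\{0,1,-1\}$ that maximize
$$\theta=\frac{x'Hy}{\|x\|\,\|y\|}.$$
Put $n_x=\|x\|^2$ and $n_y=\|y\|^2$. By symmetry we may assume $n_x\ge n_y$.

A standard argument compares $\theta$ with $\|H\|$. A unit vector with ordered absolute entries $v_1\ge v_2\ge\cdots$, padded with zeros, equals $\sum_k(v_k-v_{k+1})s_k$, where $s_k$ holds the signs of its $k$ largest entries. Moreover
$$\sum_k(v_k-v_{k+1})\sqrt k=\sum_kv_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log q}\le\sqrt K .$$
Therefore $\theta\ge\|H\|/K>K^{-6}$.

Setting one entry of $x$ to zero leaves $x'Hy$ at most $\theta\sqrt{(n_x-1)n_y}$. So for every $i$ in the support of $x$,
$$|(Hy)_i|\ge\theta\sqrt{n_y}\,(\sqrt{n_x}-\sqrt{n_x-1})\ge\frac\theta2\sqrt{n_y/n_x}.$$

Put
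$$\rho=\min(1,K^{-3}n_x/n_y)\ge K^{-3},\qquad\omega=\frac{\rho\theta}2\sqrt{n_y/n_x}.$$
Form $\tilde y$ by keeping each entry of $y$ independently with probability $\rho$, and setting it to zero otherwise. Call an index $i$ in the support of $x$ *good* if $|(H\tilde y)_i|\ge\omega/2$.

Each such $i$ is good with probability at least $1/50$. This is clear if $\rho=1$. If $\rho<1$, then $\omega\ge\theta K^{-3}/2\ge\delta$. The variable $W=(H\tilde y)_i$ has mean $\alpha$ with $|\alpha|\ge\omega$, and its independent centered summands are bounded by $\delta$. Writing $\beta$ for its variance,
$$EW^4\le8(\alpha^4+3\beta^2+\delta^2\beta)\le24(EW^2)^2.$$
The Paley-Zygmund inequality gives $P(W^2\ge EW^2/4)\ge(3/4)^2/24>1/50$, as claimed.

If $n_g$ is the number of good indices, it follows that
$$E\Big[\frac{n_g}{n_x}-\frac{\|\tilde y\|^2}{100\rho n_y}\Big]\ge\frac1{100}.$$
Since $n_g\le n_x$, we can fix an outcome with
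$$n_g\ge n_x/100,\qquad\|\tilde y\|^2\le100\rho n_y\le100K^{-3}n_x.\tag{7}$$

Set $v=QB\tilde y$. At most $K\|\tilde y\|^2\le n_x/200$ columns of $B$ lie in blocks that meet the support of $\tilde y$. For every other column $i$, we have $(H\tilde y)_i=(B'v)_i$. The batch consists of the remaining blocks $T$ with $\|P_Tv\|\ge\omega/2$. By (7), the number $m$ of these blocks satisfies
$$m\ge n_x/(200K).\tag{8}$$

By (5), each block of the batch contains an index $j$ with $(Z_j'v)^2\ge\omega^2/(4K\chi)$. Since $Q^2\preceq Q\preceq I$, we have $\|v\|^2\le(1+\|H\|)\|\tilde y\|^2$. So the total number of such indices in $\{1,\dots,q\}$ is at most
$$\frac{4K\chi\|v\|^2}{\omega^2}\le\frac{1600K\chi\,n_x(1+\|H\|)}{\rho\,\theta^2}\le3200K^{16}\chi\,n_x\le Dm.\tag{9}$$
Here we used (7), then $\theta\ge\|H\|/K$, $\|H\|>\eta$ and $\rho\ge K^{-3}$, and finally (8).

*Counting.* First fix $U$, and count the possible batches with $k$ elements in total, over all $S$. There are at most $3k$ choices of $(Q,m)$.

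By (7) and (8), $B\tilde y$ is a sum of at most $20000\,m/K^2$ vectors. Each is plus or minus a Gram-Schmidt vector of a set with at most $K$ elements. There are at most $2Kq^K\le e^{K^2}-1$ such vectors. So there are at most $C^m$ possibilities for $v$.

Given $v$, by (9) each block of the batch contains one of the $\lfloor Dm\rfloor$ indices with largest $|Z_j'v|$. Choosing one such index per block gives at most $(eD)^m$ possibilities. There are at most $2^k$ choices of block sizes, and then at most $D^{k-m}$ choices of blocks by part (i). In all there are at most $(CD)^k$ batches.

Now count the runs of the construction with $|S_0|=k$. There are at most $6^k$ choices for the sizes $k_1,k_2,\dots$ and the types of the successive moves.

The list positions used by Move 2 are strictly increasing. Indeed, once a position is used, neither it nor any earlier entry lies in a remaining block. The list never has more than $D(|\tilde S|+k)$ entries. So if Move 2 is used $j$ times, its sequence of positions has at most
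$$\frac{D^j(|\tilde S|+k)^j}{j!}\le D^je^{|\tilde S|+k}$$
possibilities.

The earlier moves determine $U$ and the list. Given them and the positions, a move of size $k_i$ has the following number of possibilities:

- at most $qD^{k_i-1}\le(eD)^{k_i}$ for Move 1, since $k_i>K\ge\log q$;
- at most $D^{k_i-1}$ for Move 2;
- at most $(CD)^{k_i}$ for Move 3.

The product of all these counts is at most $e^{|\tilde S|}(C_0D)^k$. **Q.E.D.**

**Proof of Lemma 2.** Normalizing the weights only increases them, so assume that they sum to one. Let $\Psi=\sum_U\pi(U)N(0,\sigma^2\tau P_U)$. Using an independent Brownian bridge, construct $Y_t=th+\sigma W_t$ for $0\le t\le1$, where $W$ is a standard Brownian motion and $Y_1=Y$. Put
$$F_t=\int\exp\{(v'Y_t-t\|v\|^2/2)/\sigma^2\}\,\Psi(dv).$$
Let $m_t$ be the posterior mean given $Y_t$ under the prior $\Psi$, and set $\hat h=\int_0^1m_t\,dt$.

Itô's formula gives $\sigma^2\,d\log F_t=m_t'dY_t-\|m_t\|^2dt/2$. The martingale part has mean zero because $\|m_t\|\le\tau\|Y_t\|$. Hence
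$$E\|\hat h-h\|^2\le\int_0^1E\|m_t-h\|^2dt=\|h\|^2-2\sigma^2E\log F_1.$$
Keeping one component of the mixture,
$$F_1\ge\pi(U)(1+\tau)^{-|U|/2}\exp\Big\{\frac{\tau}{1+\tau}\,\frac{\|P_UY\|^2}{2\sigma^2}\Big\}.$$
The result follows from $E\|P_UY\|^2\ge\|P_Uh\|^2$. **Q.E.D.**

**Proof of Theorem 3.** Let $S$ attain the ideal risk. Put
$$s=|S|,\qquad b=\mu-P_S\mu,\qquad R=1+R(ideal),\qquad h=\mu-\tilde\mu.$$
Then $s\le t(S)\le R$, $\|b\|^2\le R$, and $h-b\in V_{S\cup\tilde S}$. Also $1\le L_0\le K$.

*The preliminary estimator.* This is the usual argument for penalized least squares. Let $\xi=X_1-\mu$ and
$$\zeta=\max_U\{\|P_U\xi\|^2/(4K^2)-2K|U|\}.$$
Since $\kappa K\le K^2$, we have $Ee^\zeta\le(1+\sqrt2e^{-2K})^q\le e$, so $E\zeta\le1$. The definition of $\tilde S$ gives
$$\|h\|^2+64K^3|\tilde S|\le\|b\|^2+64K^3s+2\xi'(b-h).$$
The last term is at most $4\|P_{S\cup\tilde S}\xi\|^2+(\|h\|^2+\|b\|^2)/2$. Thus
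$$\tfrac12\|h\|^2+32K^3|\tilde S|\le\tfrac32\|b\|^2+96K^3s+16K^2\zeta.$$
It follows that
$$M:=R+|\tilde S|+K^{-3}\|h\|^2\quad\text{satisfies}\quad EM\le CR.\tag{10}$$

From here on we condition on $X_1$. Note that $\sigma^2\le\kappa(1+3/K)$.

If $\chi>q$, then $L_0=2\kappa\log q$. Lemma 2 with $U=\tilde S\cup S$ bounds the conditional risk by $\|b\|^2+L_0s+C\kappa M\log K$. With (10), this proves the theorem in that case. So assume $\chi\le q$.

*Decomposition of the signal.* Take $S_0$ and the clusters $T_a$ from Lemma 1. Write $k_a=|T_a|$, $t_a=t(T_a)$, $P_a=P_{T_a}$ and $\Pi_a=\Pi_{T_a}$.

By (2), $\sum_aP_a=BB'\preceq(1+\eta)P_{\cup_aT_a}$. Also $t(S)-t(\cup_aT_a)\ge|S_0|$, because $\Sigma\succeq I$. Therefore
$$|S_0|+\sum_at_a\le(1+\eta)\,t(S).\tag{11}$$

Write $h=b+h_0+\sum_ah_a$, with $h_0\in V_{\tilde S\cup S_0}$ and $h_a\in V_{T_a}$. Let $\sum_ah_a=Bx$. Projecting off $V_{\tilde S\cup S_0}$ and using (2) gives $(1-3\eta)\|x\|^2\le\|h-b\|^2$. Since $h_0=h-b-Bx$, we get
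$$\|x\|^2+\|h_0\|^2\le C\|h-b\|^2\le CK^3M.\tag{12}$$

*Interference between clusters.* Let $g=\Gamma^{1/2}(X_2-\mu)\sim N(0,I)$, so that $w(T)=\|\Pi_T(\Gamma^{1/2}h+g)\|$. Define
$$d_a=1+\|\Pi_a\Gamma^{1/2}(h-h_a)\|+\|\Pi_ag\|.$$
We claim that
$$E\Big[\sum_ad_a^2\ \Big|\ X_1\Big]\le CM.\tag{13}$$
The first and last terms of $d_a$ contribute at most $Cs$.

For the middle term, $\Gamma\succeq K^{-2}I$ implies that for all $v$ and nonempty $T$,
$$\|\Pi_T\Gamma^{1/2}v\|=\sup_{0\ne z\in V_T}\frac{z'\Gamma v}{\|\Gamma^{1/2}z\|}\le K\|P_T\Gamma v\|.\tag{14}$$
The vector $\Gamma h_0$ lies in the range of $\bar P_{\tilde S\cup S_0}$. So (2), (12) and (14) give
$$\sum_a\|\Pi_a\Gamma^{1/2}(h-b-h_a)\|^2\le K^2\|B'\Gamma h_0+H_\Gamma x\|^2\le CK^5\eta M=CM.$$

It remains to treat $b$. Let $\Delta\succeq K^{-2}I$ be the block diagonal part of $B'\Gamma B$, and let $F=\Gamma^{1/2}B\Delta^{-1/2}$. Then $\sum_a\Pi_a=FF'$ and $\|F'F\|\le1+K^2\eta\le2$. Thus $\sum_a\|\Pi_a\Gamma^{1/2}b\|^2\le2\|b\|^2\le2M$. This proves (13).

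*Strong and weak clusters.* Put
$$u_a=\|P_a\Sigma P_a\|\in[1,\kappa],\qquad\lambda_a=\sqrt{2\log q+2(k_a-1)\log\chi},$$
$$c_a=\max\{u_a(\lambda_a+d_a)^2,\ 2\kappa k_a\log\chi\}.$$
The $k_a$ nonzero eigenvalues of $P_a\Sigma P_a$ are at least one, so $t_a\ge u_a+k_a-1$. Therefore
$$u_a\lambda_a^2\le L_0u_a+L_0(k_a-1)\le L_0t_a .$$
Also $2\kappa k_a\log\chi\le L_0t_a$. Hence $\sqrt{c_a}\le\sqrt{L_0t_a}+\sqrt\kappa\,d_a$. By the Cauchy-Schwarz inequality, (11) and (13),
$$E\Big[\sum_ac_a\ \Big|\ X_1\Big]\le L_0\sum_at_a+CM(\sqrt{\kappa L_0}+\kappa).\tag{15}$$

Call $T_a$ *strong* if $\|h_a\|^2\ge u_a(\lambda_a+d_a)^2$, and *weak* otherwise. A weak cluster has $\|h_a\|^2\le c_a$.

*The rank of a strong cluster.* Summing over all clusters $T$, define
$$G=\sum_T\frac{\exp\{(1-1/K)\|\Pi_Tg\|^2/2\}}{q\,D^{|T|-1}K^{|T|}}.$$
Each numerator has mean $K^{|T|/2}$. So Lemma 1(i) gives $EG\le\sum_{k\ge1}K^{-k/2}\le1$. We show that every strong cluster satisfies
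$$r(T_a)\le(M+G)\,K^{25k_a}\,e^{c_a/(2\kappa)}.\tag{16}$$

Put $\beta=u_a/\kappa\le1$. By the Cauchy-Schwarz inequality,
$$h_a'\Sigma^{-1}h_a\ge\frac{\|h_a\|^4}{h_a'\Sigma h_a}\ge\frac{\|h_a\|^2}{u_a}.$$
Since $\Gamma\succeq\Sigma^{-1}-\kappa^{-1}I$ and the cluster is strong, $\|\Gamma^{1/2}h_a\|\ge\sqrt{1-\beta}\,(\lambda_a+d_a)$. Hence
$$w(T_a)-1\ge\|\Gamma^{1/2}h_a\|-d_a\ge\sqrt{1-\beta}\,\lambda_a-\beta d_a.$$
Let $z$ be the positive part of the right side. Then
$$z\le\lambda_a,\qquad\lambda_a^2-z^2\le\beta\lambda_a^2+2\beta\lambda_ad_a\le c_a/\kappa.$$

A cluster $T$ of size $k_a$ with $w(T)\ge w(T_a)$ must satisfy $\|\Pi_T\Gamma^{1/2}h\|>1$ or $\|\Pi_Tg\|\ge z$. We count the two kinds separately.

In the first case, (14) and (5) show that $T$ contains an index $j$ with $(Z_j'\Gamma h)^2>1/(K^3\chi)$. There are at most $K^3\chi\|h\|^2\le DM$ such indices. So the number of these clusters is at most
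$$MD^{k_a}\le MK^{23k_a}e^{c_a/(2\kappa)}.$$

In the second case, the definition of $G$ bounds the number of clusters by
$$G\,qD^{k_a-1}K^{k_a}e^{-(1-1/K)z^2/2}\le G\,K^{24k_a}\exp\Big\{\frac{\lambda_a^2-z^2}2+\frac{\lambda_a^2}{2K}\Big\}.$$
Since $\chi\le q$, we have $\lambda_a^2\le2k_aK$. So this is at most $GK^{25k_a}e^{c_a/(2\kappa)}$. Adding the two counts proves (16).

*Aggregation.* Condition also on $X_2$. The weights and the collection $\mathcal T$ of strong clusters are now fixed, and $X_3-\tilde\mu\sim N(h,\sigma^2I)$. Take
$$U=\tilde S\cup S_0\cup\bigcup_{T\in\mathcal T}T,$$
so that $|U|\le M$. The vector $b$ is orthogonal to every $h_a$, because $h_a\in V_S$. So by (2),
$$\|h-P_Uh\|^2\le\Big\|b+\sum_{a\text{ weak}}h_a\Big\|^2\le\|b\|^2+(1+\eta)\sum_{a\text{ weak}}c_a.$$

Next insert (16) in (3), and use $(M+G)^{|\mathcal T|}/|\mathcal T|!\le e^{M+G}$ and $|S_0|+\sum_ak_a\le M$. This gives
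$$2\kappa\log\frac1{\pi(U)}\le L_0|S_0|+\sum_{a\text{ strong}}c_a+C\kappa(M\log K+G).$$

Lemma 2 with $\tau=K^3$ now yields
$$E\big[\|\hat\mu-\mu\|^2\mid X_1,X_2\big]\le\|b\|^2+\Big(1+\frac3K\Big)\Big(L_0|S_0|+\sum_ac_a\Big)+C\kappa(M\log K+G).$$
Average over $X_2$, and use (15), (11), $EG\le1$ and $L_0\le K$:
$$E\big[\|\hat\mu-\mu\|^2\mid X_1\big]\le\|b\|^2+L_0\,t(S)+CM\big(\sqrt{\kappa L_0}+\kappa\log K\big).$$

Finally, $\|b\|^2+L_0t(S)\le L_0R(ideal)$ and $\log K\le C\log(2\kappa\log q)$. Averaging over $X_1$ and applying (10) completes the proof. **Q.E.D.**
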